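# The Price of an Unknown Dependency Graph in Estimation over Gaussian Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion strategies for Gaussian Markov random field (GMRF) noise owe their gain to prior knowledge of the precision matrix. This paper bounds how much of that gain survives when the matrix is unknown. A large network of $N$ nodes takes $T>d$ snapshots, with white Gaussian regressors, to estimate $M$ parameters. The dependency graph has degree at most a fixed $d$, all noise variances are at most one, and at least half of the conditional variances are at most $\varepsilon^2$. We prove that every estimator has worst-case mean-square deviation of order at least
$$\frac{M}{NT}\min\{1,\ \varepsilon^2N^{2d/(T-d+2)}\}.$$
For $\varepsilon^2\ge MN^{-\gamma}$ with fixed $\gamma<1/2$, we give two centralized estimators. The first attains this expression with $T-d$ in place of $T-d+2$, so it is optimal up to constants when $T-d\ge\sqrt{\log N}$. The second attains the lower bound for fixed $T$ and $M$ on graphs with bounded components. It can beat least squares by a power of $N$ even when almost no neighborhood of the graph can be identified.

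**Index Terms.** Distributed estimation, correlated noise, Gaussian Markov random fields, covariance selection, minimax lower bounds.

## I. Introduction

We study a network of $N$ nodes that estimates an $M\times1$ vector $\theta_0$ from noisy linear measurements. Diffusion LMS performs this task through local exchanges [1]. Di Lorenzo [2] extended it to noise that forms a GMRF. Weighting the errors by the sparse precision matrix lowers the mean-square deviation (MSD), and the gain grows with the correlation.

The strategies of [2] take the precision matrix as given. That paper suggests obtaining it by covariance selection. As future work, it proposes running selection together with estimation, so that the network can follow a changing correlation structure. We ask how well any such combination can perform.

Several lines of work bear on this question. Covariance selection [3] has known sample complexity bounds [4], [5]. In particular, order $d\log N/\kappa^2$ samples suffice for degree $d$ and minimum normalized edge strength $\kappa$ [5]. Lower bounds for recovering the graph do not bound the MSD, however, because an estimator need not find the graph. Feasible generalized least squares matches its known-covariance counterpart for sparse, well-conditioned covariances, under conditions that include $\log N=o(T)$ [6]. For short records, the closest result that we know is Verzelen's [7]. It shows that the prediction risk of sparse regression with random design grows exponentially in $d\log N/T$, with unspecified constants in the exponent. With no edges and unknown variances, one obtains a version of the Neyman–Scott problem [8]. We know of no earlier minimax rate for $\theta_0$ when the graph is unknown and $T$ is below $\log N$.

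We obtain three results, for white Gaussian regressors, fixed degree $d$, and the noise class of Section II.

(a) Ignorance of the precision matrix multiplies the worst-case MSD by at least order $N^{2d/(T-d+2)}$, up to the point where the whole gain is lost. This applies to every algorithm, distributed or not. The loss is permanent if the field can change every $T$ snapshots.

(b) When the available gain is at most $N^\gamma/M$, with $\gamma<1/2$, a loss of order $N^{2d/(T-d)}$ is achievable on all graphs of degree $d$. No bound on the condition number or on the weakest edge is needed.

(c) In the same range, for fixed $T$ and $M$ and graphs with bounded components, the bound in (a) is the exact order. As a consequence, a polynomial gain is possible where neighborhood selection fails.

The proofs borrow several ideas. Our hard instances are made of negatively spiked blocks, as in [9], and their second moment is computed as for spiked Wishart models [10]. Correcting a pilot estimate by an estimated score is classical [11]. The first score below follows Stein's use of superharmonic functions [12] and George's mixtures over subspaces [13].

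Section II sets up the model, Section III describes the estimators, and Section IV states the bounds. Section V concludes, and the appendices contain the proofs.

## II. Gaussian Markov Random Fields with Unknown Dependency Graph

Node $i$ observes $x_i[k]=u_i[k]^\top\theta_0+v_i[k]$ at times $k=1,\dots,T$. Stacking over time gives
$$x_i=U_i\theta_0+v_i\in\mathbb R^T,\qquad i=1,\dots,N. \tag{1}$$

**Assumption 1 (Data model).** *The entries of the known matrices $U_i$ are independent standard Gaussian variables. The vectors $(v_1[k],\dots,v_N[k])$ are independent over $k$, are independent of the regressors, and have law $\mathcal N(0,B^{-1})$.*

Distinct nodes $i,j$ are adjacent in the dependency graph when $b_{i,j}\ne0$. The variance of $v_i[k]$ given all other noise variables is $1/b_{i,i}$. For $d\ge1$ and $0<\varepsilon\le1$, let $\mathcal B(d,\varepsilon)$ be the set of positive definite matrices $B$ such that:

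1. the dependency graph has maximum degree at most $d$;
2. $(B^{-1})_{i,i}\le1$ for every $i$;
3. $1/b_{i,i}\le\varepsilon^2$ for at least $N/2$ nodes.

Let $\mathcal B_s(d,\varepsilon)$ be the subclass in which every connected component has at most $s$ nodes. Note that $\mathcal B_2(1,\varepsilon)=\mathcal B(1,\varepsilon)$. For a class $\mathcal B$, define
$$\mathrm{MSD}^*(\mathcal B)=\inf_{\hat\theta}\ \sup_{\theta_0\in\mathbb R^M,\ B\in\mathcal B}\mathbb E\|\hat\theta-\theta_0\|^2 .$$
The estimator may be randomized. It knows the class and all the data, but not $B$.

The upper bounds also use the following condition.

**Assumption 2 (Moderate gain).** *For a fixed $\gamma\in(0,1/2)$, we have $\varepsilon^2\ge MN^{-\gamma}$.*

Under these assumptions there are two benchmarks, both checked in Appendix B. Ordinary least squares has worst-case MSD of order $M/(NT)$. If $B$ is known, the optimal worst-case MSD has order $\varepsilon^2M/(NT)$. Thus $\varepsilon^{-2}$ is the gain offered by the GMRF model.

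Throughout, $N$ is sufficiently large. The threshold on $N$ and the positive constants $c,C$ depend only on the parameters named in the relevant theorem.

## III. Estimation Strategies without Covariance Selection

Both estimators follow Table 1. They differ only in the *score*, a smooth map $\psi:\mathbb R^T\to\mathbb R^T$ applied to residual trajectories.

---

**Table 1: One-step estimation over an unknown GMRF**

Set $N_1=\lfloor N/(4d^2+4)\rfloor$ and $\varrho^2=MN^{-2\gamma}/T$.

1. *(Pilot step)* Compute the least-squares estimate from nodes $1,\dots,N_1$. Add a dither that is uniform on the ball of radius $\sqrt{M/(NT)}$, and call the result $\bar\theta$.
2. *(Splitting step)* Assign each remaining node, by a fair coin, to a reference set $\mathcal R$ or a query set $\mathcal Q$. Form the residuals $r_i=x_i-U_i\bar\theta$.
3. *(Scoring step)* Build $\psi$ from the reference residuals, and compute
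$$G=\sum_{i\in\mathcal Q}U_i^\top\psi(r_i),\qquad A=\sum_{i\in\mathcal Q}\operatorname{div}\psi(r_i).$$
4. *(Correction step)* If $A>0$, return $\bar\theta$ plus the projection of $G/A$ onto the centered ball of radius $\varrho$. Otherwise return $\bar\theta$.

---

For $S\subseteq\mathcal R$, let $\Pi_S$ be the projection onto the orthogonal complement of $\operatorname{span}\{r_j:j\in S\}$, with $\Pi_\emptyset=I$. For $|S|\le T$, its rank is almost surely $T-|S|$. Put $t_S(r)=\|\Pi_Sr\|$, which measures how well the nodes in $S$ predict the trajectory $r$.

**First score.** Let $m=T-d$, $h^2=2(d+2)T\varepsilon^2$ and $\lambda=N^{-2d/m}/(4h^2)$. Define
$$f_S=\Big(\lambda+\frac1{h^2+t_S^2}\Big)^{m/2-1},\qquad H=\sum_{S\subseteq\mathcal R,\ |S|=d}f_S,\qquad \psi=-\nabla\log H. \tag{2}$$
If $|\mathcal R|<d$, set $\psi=0$.

**Second score.** For $0\le j\le d$, let
$$P_j=N^{2j/(T-j+2)},\qquad P=P_d,\qquad h_j^2=\varepsilon^2P/P_j,$$
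so that $h_0\ge\dots\ge h_d=\varepsilon$. Fix a smooth function $\phi:[0,\infty)\to[0,1]$ equal to one on $[0,1]$ and to zero on $[2,\infty)$. Define
$$\omega_S=\phi\Big(\frac{t_S}{h_{|S|}}\Big)\prod_{J\subsetneq S}\Big[1-\phi\Big(\frac{t_J}{h_{|J|}}\Big)\Big],\qquad \Phi_S(r)=\frac{\omega_S(r)\,\Pi_Sr}{h_0^2},\qquad \psi=\sum_{S\subseteq\mathcal R,\ |S|\le d}\Phi_S. \tag{3}$$
A set contributes when it predicts $r$ well and none of its proper subsets does.

**Remark 1:** These estimators are centralized and sum order $N^{d+1}$ terms. Their purpose is to locate the statistical limit. We do not claim a diffusion implementation.

## IV. Mean-Square Performance Analysis

### A. Lower Bound

The first theorem limits every method, including any coupling of the strategies in [2] with covariance selection.

**Theorem 1 (Price of an unknown graph).** *Let Assumption 1 hold, and let $T\ge d$. Then*
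$$\mathrm{MSD}^*(\mathcal B(d,\varepsilon))\ \ge\ \mathrm{MSD}^*(\mathcal B_{d+1}(d,\varepsilon))\ \ge\ c\,\frac{M}{NT}\min\{1,\ \varepsilon^2N^{2d/(T-d+2)}\},$$
*where $c$ depends only on $d$.*

**Proof.** See Appendix A. ∎

In particular, if $d\le T\le d-2+d\log N/\log(1/\varepsilon)$, no method improves the worst-case MSD of least squares by more than a constant factor.

### B. Upper Bounds

In both theorems below, least squares is used when the minimum equals one.

**Theorem 2 (All graphs of bounded degree).** *Let Assumptions 1 and 2 hold, and let $T>d$. Then Table 1 with the score (2) gives*
$$\mathrm{MSD}^*(\mathcal B(d,\varepsilon))\le C\,\frac{M}{NT}\min\{1,\ \varepsilon^2N^{2d/(T-d)}\},$$
*where $C$ depends only on $d$ and $\gamma$.*

**Proof.** See Appendix C. ∎

With $T+2$ snapshots, this estimator reaches the lower bound for $T$ snapshots, up to a constant. At equal $T$, the two powers of $N$ differ by the factor $N^{4d/(m(m+2))}$. This is at most $e^{4d}$ when $T-d\ge\sqrt{\log N}$, so the minimax order is determined in that range.

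For fixed $T$ the gap is a power of $N$. The next theorem closes it when the components are bounded.

**Theorem 3 (Exact order for bounded components).** *Let Assumptions 1 and 2 hold, and let $T\ge d$ and $s\ge d+1$. Then Table 1 with the score (3) gives*
$$\mathrm{MSD}^*(\mathcal B_s(d,\varepsilon))\le C\,\frac{M}{NT}\min\{1,\ \varepsilon^2N^{2d/(T-d+2)}\},$$
*where $C$ depends only on $d,s,T,M$ and $\gamma$.*

**Proof.** See Appendix D. ∎

For $d=1$, Theorem 3 covers the entire class.

### C. Consequences for Covariance Selection

**Corollary 1 (Gain without selection).** *Let Assumption 1 hold. Fix $d$, $M$ and $T\ge5d$, and let $\varepsilon^2=N^{-\mu}$ with*
$$\frac{2d}{T-d+2}<\mu<\frac{2d}{T-d}.$$
*There is a prior on $\mathcal B_{d+1}(d,\varepsilon)$ with the following two properties.*

1. *For every procedure, even one that is given $\theta_0$, the expected fraction of non-isolated nodes whose neighborhood is identified exactly tends to zero.*
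2. *At every $B$ in the support of the prior, the estimator of Theorem 3 improves on the MSD of least squares by a factor of order at least $N^{\mu-2d/(T-d+2)}$.*

**Proof.** See Appendix A. ∎

**Remark 2:** A heuristic explains the two exponents. At unit noise scale, about $N^d\varepsilon^{T-d}$ false neighborhoods fit a node as well as the true one, and selection needs this number to be below one. The true neighborhood carries information $\varepsilon^{-2}$, and averaging over the candidates divides this by their number. A gain therefore appears as soon as $N^d\varepsilon^{T-d+2}$ is small.

**Corollary 2 (Changing fields).** *Suppose that $\theta_0$ is observed over $K$ independent windows of $T$ snapshots, each with its own unknown precision matrix from the relevant class. Then Theorems 1–3 hold, under their respective assumptions, with $M/(NT)$ replaced by $M/(KNT)$.*

**Proof.** For the lower bound, draw the matrices independently from the prior of Appendix A. The Fisher information adds over windows.

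For the upper bounds, average the $K$ estimates. Reversing the signs of all regressors and of the dither leaves the residuals unchanged and reverses the error. Each estimate is therefore unbiased, as is least squares. ∎

## V. Conclusions

For white Gaussian regressors and bounded degree, the gain from a GMRF noise model shrinks by at least order $N^{2d/(T-d+2)}$ when the model must be learned from $T$ snapshots, until none of it remains. Under Assumption 2, this is the exact order when $T-d\ge\sqrt{\log N}$, and also for fixed $T$ and $M$ when the components are bounded.

For shorter records and general graphs, a gap of two snapshots remains. We also leave open whether these rates can be reached by local communication, or without enumerating candidate neighborhoods.

## Appendix A: Proof of Theorem 1 and Corollary 1

**Reduction to Fisher information.** Draw $B$ from a prior, and let $p$ be the resulting density of the whole noise array $v$. With $z_i=\sum_jb_{i,j}v_j$, we have $-\nabla_{v_i}\log p=\mathbb E[z_i|v]$. The score for $\theta_0$ in (1) is thus $\sum_iU_i^\top\mathbb E[z_i|v]$. By Assumption 1, its covariance is $\mathcal JI_M$, where
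$$\mathcal J=\sum_i\mathbb E\big\|\mathbb E[z_i|v]\big\|^2 .$$
By the van Trees inequality [14], every estimator has Bayes MSD at least $M/(\mathcal J+\tau^{-2})$ when $\theta_0\sim\mathcal N(0,\tau^2I)$. Letting $\tau\to\infty$ gives
$$\mathrm{MSD}^*\ge M/\mathcal J. \tag{4}$$

Write $d_1=d+1$, and recall that $P=N^{2d/(T-d+2)}\le N^d$. If $(4d_1)^{T/2}>N$, then
$$\log P\le \frac{dT\log(4d_1)}{T-d+2}\le C.$$
In that case the point mass at $B=\varepsilon^{-2}I$, for which $\mathcal J=NT/\varepsilon^2$, proves the theorem. Assume from now on that $(4d_1)^{T/2}\le N$.

**The prior.** Let $q_0=\lceil N/(2d_1)\rceil$ and $q_1=\lfloor3N/(4d_1)\rfloor$.

- Draw $q\in\{q_0,\dots,q_1\}$ with probability proportional to $2^q$.
- Draw uniformly a collection of $q$ disjoint sets of $d_1$ nodes, called cliques.
- For each clique, independently draw a vector $a$ supported on it, uniformly among the unit vectors whose $d_1$ entries are all at least $1/(2\sqrt{d_1})$.

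For $\eta,\sigma\in(0,1]$, put $\beta=1-\eta^2$ and $\kappa=\beta/\eta^2$. Summing over cliques, define
$$B=\sigma^{-2}\Big(I+\kappa\sum aa^\top\Big),\qquad B^{-1}=\sigma^2\Big(I-\beta\sum aa^\top\Big).$$
Every clique member has $b_{i,i}\ge1/(4d_1\sigma^2\eta^2)$. Hence $B\in\mathcal B_{d+1}(d,\varepsilon)$ whenever $4d_1\sigma^2\eta^2\le\varepsilon^2$.

Take $\eta^2=1/P$ and $\sigma^2=\min\{1,\varepsilon^2P/(4d_1)\}$. Since $\mathcal J$ scales as $\sigma^{-2}$, it suffices by (4) to prove that $\mathcal J\le CNT$ when $\sigma=1$.

**Conditioning on the other cliques.** Fix a node $i$. Let $\mathcal G$ reveal the cliques that do not contain $i$, together with their vectors. By Jensen's inequality, it suffices to show that
$$\mathbb E\big\|\mathbb E[z_i|v,\mathcal G]\big\|^2\le CT.$$

Let $q'$ be the number of revealed cliques, and let $n=N-q'd_1\ge N/4$ be the number of remaining nodes. The event $q'=q_0-1$ has probability at most $2^{q_0-q_1}$. It contributes at most $2^{q_0-q_1}T\eta^{-2}\le CT$.

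Suppose that $q'\ge q_0$. Let $p_1$ be the conditional probability that $i$ lies in a clique, and let $p_0=1-p_1$. If $q'=q_1$, then $p_1=0$. Otherwise, collections of $q'+1$ cliques are $\binom n{d_1}/(q'+1)$ times as numerous as collections of $q'$ cliques, so
$$\frac{p_1}{p_0}=\frac{2(q'+1)\binom{n-1}d}{\binom n{d_1}}=\frac{2(q'+1)d_1}{n}\le6 .$$
In both cases $p_0\ge1/7$.

Let $\mathbb E_0$ denote expectation when the $n$ remaining noise vectors are independent standard Gaussian. Given $\mathcal G$, these vectors are independent of the others. Their density relative to the standard Gaussian law is $p_0+p_1L$, where
$$L=\mathbb E_SL_S,\qquad L_S=\mathbb E_aL_a,\qquad L_a=\eta^{-T}\exp\Big(-\frac\kappa2\Big\|\sum_ja_jv_j\Big\|^2\Big).$$
Here $S$ is a uniform $d$-subset of the other $n-1$ nodes, and $a$ is drawn on $S\cup\{i\}$. Writing $\nabla$ for the gradient in $v_i$, we obtain
$$\mathbb E[z_i|v,\mathcal G]=v_i-\frac{p_1\nabla L}{p_0+p_1L}.$$

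The function $\ell(v_i)=\mathbb E_0[L_S|v_i]$ does not depend on $S$. It is the relative density of a mixture of centered Gaussians with variances $1-\beta a_i^2\in[1/8,1]$. Hence $\|\nabla\log\ell\|\le7\|v_i\|$. Decompose
$$\nabla L=L\,\nabla\log\ell+Y,\qquad Y=(\nabla L-\nabla\ell)-(L-\ell)\nabla\log\ell .$$
Using $p_0+p_1L\ge1/7$ for the term in $Y$, we get
$$\mathbb E\Big[\big\|\mathbb E[z_i|v,\mathcal G]\big\|^2\,\Big|\,\mathcal G\Big]\le128\,T+14\,\mathbb E_0\|Y\|^2. \tag{5}$$

**The second moment.** Let $(S',a')$ be an independent copy of $(S,a)$, and set $t=a^\top a'$ and $D=1-\beta^2t^2$. The matrix $I+\kappa aa^\top+\kappa a'a'^\top$ has determinant $\eta^{-4}D$. Its inverse $W$ satisfies $W\preceq I$ and $a^\top Wa'=\eta^4t/D$. Gaussian integration gives
$$\mathbb E_0L_aL_{a'}=D^{-T/2},\qquad \mathbb E_0\|v_i\|^2L_aL_{a'}\le TD^{-T/2},$$
$$\mathbb E_0\langle\nabla L_a,\nabla L_{a'}\rangle=T\beta^2a_ia_i'\,t\,D^{-T/2-1}.$$

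Expand $\mathbb E_0\|\nabla L-\nabla\ell\|^2$ and $\mathbb E_0\|v_i\|^2(L-\ell)^2$ over pairs $S,S'$. Disjoint pairs contribute zero, by conditional independence given $v_i$. For the other pairs, dropping the centering only increases the contribution. Therefore
$$\mathbb E_0\|Y\|^2\le100\,T\ \mathbb E\big[\mathbf 1\{S\cap S'\ne\emptyset\}\,D^{-T/2-1}\big]. \tag{6}$$

If $S\ne S'$, then $a$ has a nonzero entry outside the support of $a'$, so $D\ge1/(4d_1)$. The two sets meet with probability at most $d^2/(n-1)$. These pairs contribute at most $C(4d_1)^{T/2}/N\le C$ to the expectation in (6).

If $S=S'$, then $D\ge\max\{\eta^2,\|a-a'\|^2/2\}$ and $\mathbb P(\|a-a'\|\le y)\le Cy^d$. Hence, for $u\ge d+1$,
$$\mathbb E[D^{-u/2}\,|\,S=S']\le C\int_\eta^\infty u\,y^{d-u-1}\,dy\le C\eta^{d-u}. \tag{7}$$
Taking $u=T+2$, these pairs contribute at most $CN^{-d}\eta^{-(T-d+2)}=C$. So (5) is at most $CT$, which proves Theorem 1.

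**Proof of Corollary 1.** Use the same prior with $\sigma=1$ and $\eta^2=\varepsilon^2/(4d_1)$. Give the procedure both $v$ and $\mathcal G$. Outside the exponentially unlikely event $q'=q_0-1$, the probability that $i$ lies in a clique and its neighborhood is guessed correctly is at most
$$\frac{\mathbb E_0\max_SL_S}{\binom{n-1}d}\le\Bigg(\frac{\mathbb E_0L_S^2}{\binom{n-1}d}\Bigg)^{1/2}\le C\big(N^{-d}\eta^{d-T}\big)^{1/2}\to0 .$$
Here we used $\max_SL_S\le(\sum_SL_S^2)^{1/2}$ and (7) with $u=T$. At least $N/2$ nodes lie in cliques, so the first claim follows.

All noise variances are at least $1/8$, so least squares has MSD of order $1/N$ by (8) below. Since $\mu<1/2$, Theorem 3 applies with any $\gamma\in(\mu,1/2)$ and gives the second claim. ∎

## Appendix B: Preliminaries for the Upper Bounds

Write $\tilde\theta=\theta_0-\bar\theta$ and $\delta=\|\tilde\theta\|$, so that $r_i=v_i+U_i\tilde\theta$. Assumption 2 gives
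$$M\le N^\gamma,\qquad \varepsilon^{-2}\le N^\gamma,\qquad \varrho^2\le\varepsilon^2N^{-\gamma}/T.$$

**The pilot.** Consider least squares with $n$ standard Gaussian rows and a noise vector $v$ independent of them. By rotation invariance, the conditional law of its error divided by $\|v\|$ does not depend on $v$. For standard Gaussian $v$, the squared error is distributed as a ratio $\chi^2_M/\chi^2_{n-M+1}$ of independent variables. Hence
$$\mathbb E\big[\|\theta_{\rm LS}-\theta_0\|^{2p}\,\big|\,v\big]=\|v\|^{2p}\,\frac{\mathbb E(\chi_M^2/\chi^2_{n-M+1})^p}{\mathbb E(\chi^2_n)^p}\le C_p\Big(\frac{M\|v\|^2}{n^2}\Big)^p \tag{8}$$
for integers $p\ge1$ and $n\ge4M+4p$. For $p=1$, the middle expression is $M\|v\|^2/(n(n-M-1))$, which gives the least-squares benchmark.

Apply (8) with $n=N_1T$. Minkowski's inequality gives $\mathbb E\|v\|^{2p}\le C_pn^p$, so $\mathbb E\delta^{2p}\le C_p(M/(NT))^p$. When $\delta>\varrho$, the final error is at most $2\delta$. Choosing $p$ with $(1-2\gamma)(p-1)\ge1$ yields
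$$\mathbb E\big[\|\hat\theta-\theta_0\|^2;\ \delta>\varrho\big]\le4\varrho^{2-2p}\,\mathbb E\delta^{2p}\le C\,\frac{M\varepsilon^2}{NT}.$$

We may therefore work on the event $\delta\le\varrho$, where the final error is at most $2\varrho$. We may also discard any further event of probability at most $C/N$, since it contributes at most $C\varepsilon^2/(NT)$.

Let $\Xi=G-A\tilde\theta$. Projection onto a ball containing $\tilde\theta$ does not increase the distance to $\tilde\theta$. Thus, when $\delta\le\varrho$, every $\bar A>0$ satisfies
$$\|\hat\theta-\theta_0\|^2\le\frac{4\|\Xi\|^2}{\bar A^2}+4\varrho^2\,\mathbf 1\{A<\bar A/2\}. \tag{9}$$

**Lemma 1.** *Let $\mathcal F$ be generated by the noise, the coins, the dither, and the pilot and reference regressors. For either score,*
$$\mathbb E[\|\Xi\|^2|\mathcal F]\le\sum_{i\in\mathcal Q}\mathbb E\big[M\|\psi(r_i)\|^2+\delta^2\|\nabla\psi(r_i)\|_F^2\,\big|\,\mathcal F\big].$$
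*The same holds if $\tilde\theta$ is replaced by a deterministic vector.*

**Proof.** Let $Z$ be standard Gaussian and let $f$ be smooth with bounded Jacobian. Stein's identities [12], [15] state that $Z^\top f(Z)-\operatorname{div}f(Z)$ has mean zero and second moment $\mathbb E\|f\|^2+\mathbb E\operatorname{Tr}[(\nabla f)^2]$.

Choose coordinates in which $\tilde\theta=(\delta,0,\dots,0)$, and let $Z$ be the first column of $U_i$. Apply the identities with $f(Z)=\psi(v_i+\delta Z)$ to the first coordinate of $U_i^\top\psi(r_i)-\tilde\theta\operatorname{div}\psi(r_i)$. The other columns of $U_i$ are independent of $r_i$, so each other coordinate has mean zero and second moment $\mathbb E[\|\psi(r_i)\|^2|\mathcal F]$. Terms with different $i$ are conditionally independent. ∎

**Lemma 2.** *For $B\in\mathcal B(d,\varepsilon)$, there are $N_1$ disjoint sets $F_g$, each consisting of at most $d+1$ non-pilot nodes, together with nodes $i_g\in F_g$ and coefficients $|\alpha_j|\le1$ with $\alpha_{i_g}=1$, such that the following holds. The vectors $e_g=\sum_{j\in F_g}\alpha_jv_j$ are independent of each other and of the pilot noise, and their entries have variance at most $\varepsilon^2$.*

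**Proof.** At most $d^2+1$ nodes lie within graph distance two of any node. We can therefore greedily choose at least $2N_1$ nodes with $b_{i,i}\ge\varepsilon^{-2}$ whose closed neighborhoods are disjoint. At least $N_1$ of these neighborhoods avoid the pilot nodes, and we take them as the sets $F_g$.

For each chosen node $i$, divide $z_i=\sum_jb_{i,j}v_j$ by its coefficient of largest modulus, and let $i_g$ be the index of that coefficient. The entries of the result have variance at most $b_{i,i}/b_{i,i}^2\le\varepsilon^2$. Independence follows from $\operatorname{Cov}(z_i[k],z_{i'}[k])=b_{i,i'}$ and from $\operatorname{Cov}(z_i[k],v_j[k])=0$ for $j\ne i$. ∎

If $B$ is known, form the combinations $\sum_{j\in F_g}\alpha_jx_j$ and divide each by the norm of its coefficient vector, which is at least one. By (8), least squares on these data has MSD at most $CM\varepsilon^2/(NT)$. The matching lower bound is (4) with $B=\varepsilon^{-2}I$. This gives the second benchmark.

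Call $g$ *well placed* if $i_g\in\mathcal Q$ and $S_g:=F_g\setminus\{i_g\}\subseteq\mathcal R$. These events are independent, and each has probability at least $2^{-d-1}$. For a well-placed $g$,
$$t_{S_g}(r_{i_g})\le\|\zeta_g\|,\qquad \zeta_g=e_g+\sum_{j\in F_g}\alpha_jU_j\tilde\theta. \tag{10}$$
Given pilot data and dither with $\delta\le\varrho$, the entries of $\zeta_g$ are independent centered Gaussians of variance at most $(d+2)\varepsilon^2$.

## Appendix C: Proof of Theorem 2

We may assume that $\varepsilon^2N^{2d/m}<1$. Then $2d/m<1/2$, so $m\ge5$ and $m\ge4T/5$.

**Lemma 3.** *If $|\mathcal R|\ge d$, the score (2) satisfies, at every point,*
$$\|\psi\|^2\le\operatorname{div}\psi\le\frac{3m^2}{h^2},\qquad \|\nabla\psi\|_F^2\le\frac{72m^2}{h^2}\operatorname{div}\psi .$$
*Moreover, $\operatorname{div}\psi(r)\ge m^2\lambda/72$ whenever $t_S(r)\le h$ for some $d$-set $S\subseteq\mathcal R$.*

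**Proof.** Fix $S$, and write $w=1/(h^2+t_S^2)$, $\nu=m/2-1$ and $f=(w+\lambda)^\nu$. We have
$$\nabla w=-2w^2\Pi_Sr,\qquad \nabla^2w=-2w^2\Pi_S+8w^3\Pi_Srr^\top\Pi_S.$$
Using $t_S^2w=1-h^2w$, the chain rule gives
$$-\frac{\Delta f}f=\frac{(m-2)w^2}{(w+\lambda)^2}\big[(m-4)\lambda+4\lambda h^2w+mh^2w^2\big].$$
Since $w,\lambda\le h^{-2}$ and $(m-2)(m-4)\ge m^2/9$, it follows that
$$\frac{m^2}{9}\,\frac{w^2(\lambda+h^2w^2)}{(w+\lambda)^2}\le-\frac{\Delta f}{f}\le\frac{2m^2}{h^2}. \tag{11}$$
The same derivatives give $\|\nabla f\|/f\le m/h$ and
$$\frac{\|\nabla^2f\|_F}{f}\le\big[\nu(2\sqrt m+8)+4\nu(\nu-1)\big]\frac{w^2}{w+\lambda}\le\frac{2m^2w^2}{w+\lambda}.$$
By (11), the square of the last expression is at most $36m^2h^{-2}(-\Delta f/f)$.

The ratios $\nabla H/H$ and $\nabla^2H/H$ are averages of the corresponding ratios for the functions $f_S$, with weights $f_S/H$. Also,
$$\nabla\psi=\psi\psi^\top-\nabla^2H/H,\qquad \operatorname{div}\psi=\|\psi\|^2-\Delta H/H.$$
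The first claims now follow from Jensen's inequality.

For the last claim, write $H=H_{\rm near}+H_{\rm far}$, where the near terms are those with $w\ge\lambda$. By (11), $-\Delta H\ge m^2\lambda H_{\rm near}/36$. The choice of $\lambda$ gives
$$H_{\rm far}\le N^d(2\lambda)^\nu=\frac{(2h^2)^{-m/2}}{2\lambda}.$$
A term with $t_S\le h$ has $w\ge1/(2h^2)\ge\lambda$. By (11), this single term yields
$$-\Delta H\ge\frac{m^2}{36}h^2w^{\nu+2}\ge\frac{m^2}{72}(2h^2)^{-m/2}\ge\frac{m^2\lambda}{36}H_{\rm far}.$$
Averaging the two lower bounds gives $-\Delta H/H\ge m^2\lambda/72$. ∎

Let $\bar A=\mathbb E[A|\mathcal F]$, and note that $\varrho^2m^2/h^2\le1$. On the event $\delta\le\varrho$, Lemmas 1 and 3 give
$$\mathbb E[\|\Xi\|^2|\mathcal F]\le(M+72)\bar A.$$
Given $\mathcal F$, the summands of $A$ are independent and lie in $[0,3m^2/h^2]$. When $\bar A>0$, Chebyshev's inequality gives $\mathbb P(A<\bar A/2\,|\,\mathcal F)\le12m^2/(h^2\bar A)$. By (9),
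$$\mathbb E[\|\hat\theta-\theta_0\|^2|\mathcal F]\le CM/\bar A. \tag{12}$$

It remains to bound $\bar A$ from below. Let
$$X_g=\mathbb P(g\text{ is well placed and }\|\zeta_g\|\le h\,|\,\mathcal F).$$
Condition on pilot data and dither with $\delta\le\varrho$. Then $X_g$ depends only on $e_g$ and on the coins and regressors in $F_g$. The $X_g$ are therefore independent variables in $[0,1]$. By Markov's inequality and the choice of $h$, each has mean at least $2^{-d-2}$.

Hence, except with probability $C/N$, we have both $\sum_gX_g\ge cN$ and $|\mathcal R|\ge d$. Enlarging $S_g$ to a $d$-set can only decrease the distance in (10). Lemma 3 then gives
$$\bar A\ge\frac{m^2\lambda}{72}\sum_gX_g\ge\frac{cNT}{\varepsilon^2N^{2d/m}}.$$
Substituting in (12) proves the theorem. ∎

## Appendix D: Proof of Theorem 3

We may assume that $h_0^2=\varepsilon^2P<1$. Then $P\le N^\gamma$, which implies $T>d$ and
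$$\varrho^2P^2\le h_0^2. \tag{13}$$
We must show that the MSD is at most $Ch_0^2/N$.

We first replace $\tilde\theta$ by a deterministic vector of norm $\delta\le\varrho$. The last step removes this simplification. Fix a split in which at least $cN$ indices $g$ are well placed. The other splits have total probability at most $C/N$.

A *block* is the set of non-pilot nodes of a connected component. The residuals are centered and jointly Gaussian, with independent and identically distributed time coordinates. Different blocks are independent. The law of a block is unchanged when one orthogonal map of $\mathbb R^T$ is applied to all its residuals.

**Mean of $A$.** Let $i\in\mathcal Q$ and $S\subseteq\mathcal R$ with $|S|\le d$. Given the residuals in $S$, the vector $r_i$ is Gaussian. Its mean lies in their span, and its covariance is $\tau_{i,S}^2I$ for some constant $\tau_{i,S}>0$. The field $\Phi_S$ is orthogonal to that span and depends on no other reference residual. Gaussian integration by parts gives
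$$\mathbb E\operatorname{div}\Phi_S(r_i)=h_0^{-2}\,\mathbb E\big[\omega_S\,t_S^2/\tau_{i,S}^2\big]\ge0, \tag{14}$$
where $t_S^2/\tau_{i,S}^2$ has law $\chi^2_{T-|S|}$.

Take $i=i_g$ for a well-placed $g$, and write $\phi_S=\phi(t_S/h_{|S|})$. By (10), we have $t_{S_g}\le\varepsilon$ with probability at least some $c_1>0$, and then $\phi_{S_g}=1$. Order the subsets of $S_g$ by size, breaking ties arbitrarily. On this event,
$$\sum_{S\subseteq S_g}\omega_S\ \ge\sum_{S\subseteq S_g}\phi_S\prod_{J\text{ before }S}(1-\phi_J)=1-\prod_{S\subseteq S_g}(1-\phi_S)=1 .$$
For a small enough $c_2>0$, all the variables $t_S^2/\tau_{i,S}^2$ with $S\subseteq S_g$ exceed $c_2$, except with probability at most $c_1/2$. Summing (14) gives
$$\bar A:=\mathbb EA\ge cN/h_0^2. \tag{15}$$

**Counting active sets.** For $|S|=j$, let $\mathbf 1_{i,S}$ be the indicator that $t_S(r_i)\le2h_j$ and that $t_J(r_i)\ge h_{|J|}$ for all $J\subsetneq S$. From (3),
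$$\|\Phi_S(r_i)\|\le\frac{2h_j}{h_0^2}\mathbf 1_{i,S},\qquad \|\nabla\Phi_S(r_i)\|_F\le\frac C{h_0^2}\mathbf 1_{i,S}. \tag{16}$$

Let $\mathcal C$ be a union of blocks that contains $i$, and put $J=S\cap\mathcal C$ and $l=|J|$. We claim that
$$\max\big\{\mathbb E[\mathbf 1_{i,S}|r_{\mathcal C}],\ \mathbb E[\mathbf 1_{i,S}|r_{\mathcal C^c}]\big\}\le CN^{l-j}P_j/P_l. \tag{17}$$

This is trivial for $l=j$, so let $l<j$. Let $O$ be an independent Haar orthogonal matrix. Applying $O$ outside $\mathcal C$, or $O^{-1}$ inside $\mathcal C$, preserves the respective conditional law. The two operations give the same value of the indicator. It therefore suffices to bound its average over $O$ for fixed residuals in general position.

After projection by $\Pi_J$, the rotated vectors of $S\setminus J$ span a uniform $(j-l)$-dimensional subspace of a space of dimension $T-l$. So $t_S^2/t_J^2$ has the beta law with parameters $(T-j)/2$ and $(j-l)/2$. The indicator requires $t_J\ge h_l$, and hence its average is at most
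$$C(h_j/h_l)^{T-j}=C(P_l/P_j)^{(T-j)/2}.$$
Now (17) follows from $P_j^{(T-j)/2}=N^j/P_j$ and $P_l^{(T-j)/2}\le N^l/P_l$.

If $\mathcal C$ consists of at most $d+1$ blocks, then at most $CN^{j-l}$ sets $S$ have the given values of $j$ and $l$. Therefore
$$\sum_{|S|=j,\ |S\cap\mathcal C|=l}\mathbb E[\mathbf 1_{i,S}|r_{\mathcal C}]\le CP_j/P_l. \tag{18}$$
Let $\mathcal C(i,S)$ be the union of the blocks that meet $S\cup\{i\}$. Applying (18) to the block of $i$, and then to $\mathcal C(i,S)$, gives
$$\sum_{|S|=j}\mathbb E\mathbf 1_{i,S}\le CP_j,\qquad \mathbb E\Big(\sum_S\mathbf 1_{i,S}\Big)^2\le CP^2. \tag{19}$$

**Size of the score.** With $\mathcal C$, $J$ and $l$ as in (17), we next show that
$$\big\|\mathbb E[\Phi_S(r_i)|r_{\mathcal C}]\big\|\le\frac{4h_j^2}{h_0^2h_l}\,\mathbb E[\mathbf 1_{i,S}|r_{\mathcal C}]. \tag{20}$$
For $l=j$, this follows from (16).

For $l<j$, consider the orthogonal map that fixes the span of $r_i$ and $r_J$ and negates its orthogonal complement. Applying it outside $\mathcal C$ preserves the conditional law, and it transforms $\Phi_S(r_i)$ by the same map. The conditional mean thus lies in that span. It is also orthogonal to the residuals in $J$, so it is a multiple of $\Pi_Jr_i$. The component of $\Pi_Sr_i$ in this direction is $t_S^2/t_J$, which is at most $4h_j^2/h_l$ when $\mathbf 1_{i,S}=1$. This proves (20).

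Now take $S,S'$ of the same size $j$, and let
$$\mathcal C=\mathcal C(i,S)\cap\mathcal C(i,S'),\qquad l=|S\cap\mathcal C|,\qquad l'=|S'\cap\mathcal C|=|S'\cap\mathcal C(i,S)|.$$
By symmetry, it suffices to treat pairs with $l\le l'$, for which $h_l\ge h_{l'}$. Given $r_{\mathcal C}$, the terms belonging to $S$ and to $S'$ are independent. Thus (20) gives
$$\big|\mathbb E\langle\Phi_S(r_i),\Phi_{S'}(r_i)\rangle\big|\le\frac{16h_j^4}{h_0^4h_{l'}^2}\,\mathbb E[\mathbf 1_{i,S}\mathbf 1_{i,S'}]=\frac{16P_{l'}}{h_0^2P_j^2}\,\mathbb E[\mathbf 1_{i,S}\mathbf 1_{i,S'}].$$
Sum over $S'$ using (18) for $\mathcal C(i,S)$, and then over $S$ using (19). The total is at most $C/h_0^2$. There are $d+1$ values of $j$, so $\mathbb E\|\psi(r_i)\|^2\le C/h_0^2$.

By (16) and (19), we also have $\mathbb E\|\nabla\psi(r_i)\|_F^2\le CP^2/h_0^4$. Lemma 1 and (13) now give
$$\mathbb E\|\Xi\|^2\le CN/h_0^2. \tag{21}$$

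**Variance of $A$.** Fix $(i,S)$. Call $(i',S')$ *linked* to it if $S'\cup\{i'\}$ meets $\mathcal C(i,S)$. Terms of $A$ that are not linked are independent. We claim that
$$\sum_{(i',S')\text{ linked}}\mathbb E[\mathbf 1_{i',S'}|r_{\mathcal C(i,S)}]\le CP. \tag{22}$$

There are boundedly many $i'\in\mathcal C(i,S)$, and (18) handles them. For any other $i'$, use the second bound in (17), with $\mathcal C$ equal to the block of $i'$. Its complement contains $\mathcal C(i,S)$, so the bound persists under the conditioning in (22). Suppose that $S'$ has $j$ elements, $l$ of them in the block of $i'$. One of the other $j-l$ elements must lie in $\mathcal C(i,S)$. There are at most $CN\cdot N^{j-l-1}$ such pairs $(i',S')$, and each contributes at most $CN^{l-j}P$. This proves (22).

By (16), the covariance of two terms of $A$ is at most
$$Ch_0^{-4}\big(\mathbb E[\mathbf 1_{i,S}\mathbf 1_{i',S'}]+\mathbb E\mathbf 1_{i,S}\,\mathbb E\mathbf 1_{i',S'}\big).$$
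Summing with (22) and (19) gives $\operatorname{Var}A\le CNP^2/h_0^4$. With (15), this yields $\mathbb P(A<\bar A/2)\le CP^2/N$. Combining (9), (13), (15) and (21), we obtain
$$\mathbb E\|\hat\theta-\theta_0\|^2\le Ch_0^2/N \tag{23}$$
for every deterministic $\tilde\theta$ of norm at most $\varrho$.

**The random pilot error.** The squared norm of the pilot noise has mean at most $N_1T$ and variance at most $2sN_1T$. It is therefore at most $2N_1T$, except with probability $C/N$.

On this event, condition on all the noise, the coins, and the non-pilot regressors. Because of the dither, $\tilde\theta$ has a conditional density. Its value at $y$ is the probability that $\theta_0-\theta_{\rm LS}$ lies within $\sqrt{M/(NT)}$ of $y$, divided by the volume of a ball of that radius. By (8) with $p=M$ and Markov's inequality, this density is at most
$$CN^{M/2}\big(1+\sqrt N\,\|y\|\big)^{-2M}.$$
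This function does not depend on the conditioning variables, and its integral over $\mathbb R^M$ is at most $C$. Integrating (23) against it bounds the actual risk on this event, restricted to $\delta\le\varrho$, by $Ch_0^2/N$. Appendix B accounts for the remaining events, and the theorem follows. ∎
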